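# MULTISTAGE STOCHASTIC PROGRAMS WITH AN UNKNOWN AUTOREGRESSION: MINIMAX EXPONENTS FOR PATH LAWS AND LIPSCHITZ POLICIES

Claude

*Autonomous unpublished manuscript*

We consider multistage programs driven by a stationary sequence $\xi^k=H(\xi^{k-1})+\varepsilon^k$ in $\mathbb R^s$, $s\ge2$. Both the bounded Lipschitz function $H$ and the innovation law are unknown. The innovation law has light tails and a density component bounded from below, but it need not be smooth. For every fixed horizon $M$ we show that the minimax Wasserstein error in estimating the law of $(\xi^0,\dots,\xi^M)$ from $N$ observed transitions is $N^{-1/d_M+o(1)}$, where
$$d_M=s+1-\frac{s-1}{sM-1}.$$
If the innovations have a density lying under a fixed light-tailed envelope, the minimax error is $N^{-1/s+o(1)}$ for every $M$. The same exponents govern the minimax loss against the best Lipschitz policy, for programs with a Lipschitz cost and with constraints that do not depend on the probability law.

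*Keywords:* multistage stochastic programming, autoregressive sequence, Wasserstein metric, empirical estimates, minimax rate

*AMS Subject Classification:* 90C15, 62G05, 62M10

## 1. INTRODUCTION

Prices, inflows and demands in multistage planning problems are often modelled by autoregressive sequences. The program is then solved with a law fitted to a historical record. Distances of the Wasserstein type translate the error of this law into an error of the optimal value (see e. g. [11]).

Kaňková [5] studied empirical estimates for the model $\xi^k=H(\xi^{k-1})+\varepsilon^k$ with a Lipschitz function $H$. Her estimates use the innovations $\varepsilon^k$, so $H$ has to be known. In applications one usually sees only the sequence itself. We ask how much the autoregressive structure is then worth.

Three rates are available from earlier work, each under its own regularity assumptions.

- The empirical measure of paths gives $N^{-1/(s(M+1))}$ [3].
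- The Markov property with Lipschitz kernels gives essentially $N^{-1/(2s)}$ [1, 2]. For multistage programs with Markov data see also [10].
- Bounds for residual-based methods contain the regression error [6, Lemma 3]. For Lipschitz functions this error is of order $N^{-1/(s+2)}$ [12].

The innovation distribution alone can be estimated faster in smooth scalar models [7], but it does not determine the law of the path.

For $s\ge2$, bounded Lipschitz $H$ and the light-tailed innovations specified in Section 2, we determine the minimax exponent for the stationary path law. It is better than all three rates, so the path law can be learned faster than $H$. The effective dimension $d_M$ equals $s$ for one transition, increases strictly with the horizon, and stays below $s+1$. For $s=2$ the exponents $1/d_M$ are $1/2,\ 3/8,\ 5/14,\dots$ and tend to $1/3$, whereas the rates above give at best $1/4$. A fixed envelope for the innovation density removes the dependence of the exponent on the horizon. The same exponents are sharp for learning a policy that competes with all history-dependent Lipschitz policies.

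The results are statistical. Our estimator is not computationally efficient, its constants depend on $M$, and the upper and lower bounds differ by a factor $N^{o(1)}$.

## 2. MATHEMATICAL DEFINITIONS

Fix integers $s\ge2$, $M\ge1$ and numbers $q\ge1$, $K\ge1$, $L>0$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the total variation norm of a signed measure. We use the following assumptions.

**A.1** $\xi^k=H(\xi^{k-1})+\varepsilon^k$, where $\varepsilon^k$ has the law $F$ and is independent of the past. The function $H:\mathbb R^s\to\mathbb R^s$ is $L$-Lipschitz and $|H|\le K$.

**A.2** $F(A)\ge K^{-1}\int_A e^{-|y|^q}\,dy$ for all Borel sets $A$, and $\mathrm E\exp(|\varepsilon^1|^q/2)\le K$.

**A.3** $F$ has a density not exceeding $Ke^{-|y|^q/2}$.

A pair $(H,F)$ is called a *model*. Let $\mathcal P$ be the class of models satisfying A.1 and A.2, and let $\mathcal P_b$ be the subclass satisfying also A.3. For $q=2$ and suitable $K$, for example, A.2 admits a mixture of the normal law $N(0,I/2)$ with any compactly supported law.

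For a model in $\mathcal P$, every transition law dominates
$$K^{-1}\exp\{-(|y|+K)^q\}\,dy. \tag{2.1}$$
This is Doeblin's condition. Hence the stationary law is unique, and it is approached geometrically fast in total variation, uniformly in the starting point. We write $P^k$ for the stationary law of $\bar\xi^k=(\xi^0,\dots,\xi^k)$. The *record* consists of $N$ consecutive transitions from an arbitrary fixed starting point. It is independent of the path on which decisions are taken.

A policy $x=(x^0,\dots,x^M)$ chooses $x^k$ as a function of the history $\bar z^{k-1}$, subject to $x^k\in\mathcal K^k(\bar x^{k-1},\bar z^{k-1})\subset X^k$. The sets $X^k$ are compact subsets of Euclidean spaces, and the multifunctions $\mathcal K^k$ do not depend on the model. Let $\mathcal X$, assumed nonempty, be the set of feasible policies whose rules $x^k$ are 1-Lipschitz. For a 1-Lipschitz cost $g$, a *Lipschitz program* is the problem:

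Find
$$\varphi(P)=\inf\{\mathrm E_P\,g(x(\bar\xi^{M}),\bar\xi^M)\mid x\in\mathcal X\}. \tag{2.2}$$

The *loss* of a policy $x$ is $\mathrm E_{P^M}g(x(\bar\xi^M),\bar\xi^M)-\varphi(P^M)$. The Wasserstein metric $W_1(P,P')$ is the supremum of $\int f\,d(P-P')$ over 1-Lipschitz functions $f$.

**Remark.** The stability bound in [5] is expressed through one-dimensional marginals. Laws with equal marginals can give different optimal values, so we work with joint laws and use no result of [5]. The conditional probability constraints considered there depend on individual values $H(z)$ and are not covered by (2.2).

## 3. PROBLEM ANALYSIS

For $x\in\mathcal X$ the function $z\mapsto g(x(z),z)$ is $\sqrt{M+1}$-Lipschitz. Therefore, for every Lipschitz program,
$$\sup_{x\in\mathcal X}\big|(\mathrm E_P-\mathrm E_{P'})\,g(x(\bar\xi^M),\bar\xi^M)\big|\le\sqrt{M+1}\;W_1(P,P'). \tag{3.1}$$
The task is thus to estimate $P^M$. The rest of this section explains the value of $d_M$ informally.

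Let $r$ be the target accuracy. A cell of side $r$ contains about $Nr^s$ observations, which gives the local noise level $\eta=(Nr^s)^{-1/2}$. Split a Lipschitz test function into parts of amplitude $\delta$ that vary on the scale $\delta$.

At resolution $\delta$, the law of the last state given a cell of the past is $F$ convolved with a measure of diameter $O(\delta)$. A few moments describe this measure. The path law therefore has about $\delta^{-sM}$ parameters, and the scale $\delta$ can be estimated with the error $\delta(N\delta^{sM})^{-1/2}$. This suffices for large $\delta$.

For small $\delta$ we use the two roles of the innovations: they hide $H$, and they determine where $H$ is evaluated next. If $F$ changes noticeably under small translations in every direction, then $H$ can be located accurately. If $F$ is almost invariant under some translation, then the next state is spread over many cells, and independent errors in these cells average out. Together these effects give the error $\eta\sqrt{r\delta}$.

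Requiring both errors to equal $r$ at a common scale $\lambda$ gives
$$\eta\sqrt{r\lambda}=r=\lambda(N\lambda^{sM})^{-1/2}. \tag{3.2}$$
The solution is $r=N^{-1/d_M}$ with
$$d_M=\frac{s(sM+M-2)}{sM-1}=s+1-\frac{s-1}{sM-1}.$$

## 4. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

Throughout, $N$ is large and $\ell=\log N$. Constants $C$ depend only on $s,M,q,K,L$. We write $a\lesssim b$ if $a\le N^{o(1)}b$ with a deterministic factor that is uniform over $\mathcal P$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$, and an event is negligible if its probability is. A *scale* is a number $2^{-i}$, $i=0,1,\dots$

We denote by $\mu\oplus u$ the translate of a measure by $u$, by $\langle u\rangle$ the unit mass at $u$, and by $W^\rho$ the closed $\rho$-neighbourhood of a set $W$.

### 4.1. Known results

**Proposition 1.** (Fournier and Guillin [3]) Let $\mu_m$ be the empirical measure of $m$ independent observations from a law $\mu$ on $\mathbb R^s$, $s\ge2$. Then $\mathrm EW_1(\mu_m,\mu)\le C'm^{-1/s}\log(1+m)$, where $C'$ depends only on $s$ and on a bound for the third absolute moment of $\mu$.

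**Proposition 2.** (Strassen [13]) Let $\Pi_\rho(\mu,\mu')$ be the minimum of $\mathrm P\{|U-U'|>\rho\}$ over couplings of two laws $\mu,\mu'$ on $\mathbb R^s$. Then
$$\Pi_\rho(\mu,\mu')=\sup\{\mu(W)-\mu'(W^\rho):W\text{ closed}\}.$$

Gluing couplings gives $\Pi_{\rho+\rho'}(\mu,\mu'')\le\Pi_\rho(\mu,\mu')+\Pi_{\rho'}(\mu',\mu'')$.

Let $\mathcal U_\delta$ be the set of continuous functions $\mathbb R^s\to[-1,1]$ whose distributional Fourier transform is supported in $\{|\omega|\le1/\delta\}$.

**Proposition 3.** (Bernstein, see [8]) Every $f\in\mathcal U_\delta$ is smooth, and $\delta\,\partial_vf\in\mathcal U_\delta$ for every unit vector $v$.

### 4.2. Measures at a given resolution

Put $\|\mu\|_\delta=\sup\{\int f\,d\mu:f\in\mathcal U_\delta\}$. This seminorm is translation invariant, nonincreasing in $\delta$, and at most $|\mu|$. By these properties and Proposition 3,
$$\|\mu*\nu\|_\delta\le\|\mu\|_\delta|\nu|,\qquad \|(\mu\oplus u)-\mu\|_\delta\le\frac{|u|}{\delta}\|\mu\|_\delta,\qquad \|\mu-\mu'\|_\delta\le\frac{W_1(\mu,\mu')}{\delta}, \tag{4.1}$$
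the last for probability measures. Fix a Schwartz probability density $\kappa$ whose Fourier transform is supported in the unit ball, and put $\kappa_\delta=\delta^{-s}\kappa(\cdot/\delta)$.

The next three lemmas adapt standard devices: moment matching [4], minimum distance selection [16], and a multiscale bound for $W_1$ [9].

**Lemma 1.** Let $A$ be fixed and $1\le R\le N^A$. The signed measures of variation at most $N^A$ carried by a given ball of radius $R\delta$ have an $N^{-A}$-net in $\|\cdot\|_\delta$ of log-cardinality $\lesssim R^s$.

*Proof.* Cover the ball by $O(R^s)$ disjoint cubes of diameter $\delta$. On a cube with centre $y_0$, a function $f\in\mathcal U_\delta$ differs from its Taylor polynomial of degree less than $J=\lceil\ell\rceil$ by at most $1/J!$, which is negligible. The coefficients of the monomials $((y-y_0)/\delta)^\beta$ are at most 1 in absolute value. It is therefore enough to specify $O(R^s\ell^s)$ local moments to a polynomially small accuracy. □

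**Lemma 2.** Let a seminorm be the supremum of a symmetric family of linear functionals, called tests, and let $\mathcal M$ be a finite set. There are at most $|\mathcal M|^2$ tests and a rule assigning to each $\hat\mu$ an element $\tilde\mu\in\mathcal M$ such that, for every $\mu$,
$$\|\tilde\mu-\mu\|\le5\operatorname{dist}(\mu,\mathcal M)+4\max_f|f(\hat\mu-\mu)|,$$
where the maximum is over these tests.

*Proof.* For each pair in $\mathcal M$ take a test attaining at least half of their distance. Let $\tilde\mu$ minimize $\max_f|f(\tilde\mu-\hat\mu)|$, and let $\mu^*\in\mathcal M$ be nearest to $\mu$. Then
$$\tfrac12\|\tilde\mu-\mu^*\|\le2\max_f|f(\mu^*-\hat\mu)|\le2\|\mu^*-\mu\|+2\max_f|f(\hat\mu-\mu)|.\qquad\square$$

Let $\phi_\gamma$, $\gamma\in\delta\mathbb Z^{sk}$, be the tensor products of hat functions of the grid $\delta\mathbb Z^{sk}$. They form a partition of unity. A law $P$ on $\mathbb R^{sk}\times\mathbb R^s$ gives an array of measures $P_\gamma=\int\phi_\gamma(z)P(dz,\cdot)$. For arrays put
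$$[\![\nu]\!]_\delta=\sum_\gamma\|\nu_\gamma\|_\delta .$$
The tests of this seminorm are the functions $\sum_\gamma\phi_\gamma(z)f_\gamma(y)$ with $f_\gamma\in\mathcal U_\delta$. They are bounded by 1.

**Lemma 3.** For any laws, $\delta[\![P-P']\!]_\delta\le CW_1(P,P')$. If $P,P'$ are path laws of models in $\mathcal P$ and $1/N\le r\le1$, then
$$W_1(P,P')\lesssim r+\sum_{\text{scales }\delta\ge r}\delta\,[\![P-P']\!]_\delta .$$

*Proof.* The tests are $C/\delta$-Lipschitz, which gives the first claim. For the second, let $f$ be 1-Lipschitz with $f(0)=0$. By A.2 we may truncate $f$ at $\pm\ell^2$ with a negligible error. Put
$$f_\delta(z,y)=\sum_\gamma\phi_\gamma(z)\,(f(\gamma,\cdot)*\kappa_\delta)(y).$$
Then $|f-f_\delta|\le C\delta$. The spaces of piecewise multilinear functions are nested, so $f_\delta-f_{2\delta}$ is $C\delta$ times a test at the scale $\delta$. The function $f_1$ is $\ell^2$ times a test at the scale 1. It remains to sum over the scales. □

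## 5. MAIN RESULTS

### 5.1. Estimates of the path law

**Theorem 1.** Let $s\ge2$ and $M\ge1$ be fixed. There is an estimator, whose values are models in $\mathcal P$, such that its stationary path law $\hat P^M$ satisfies
$$\sup_{\mathcal P}\ \mathrm E\,W_1(\hat P^M,P^M)\le N^{-1/d_M+o(1)}.$$

**Theorem 2.** Let $s\ge2$ and $M\ge1$ be fixed. There is an estimator, whose values are models in $\mathcal P_b$, such that
$$\sup_{\mathcal P_b}\ \mathrm E\,W_1(\hat P^M,P^M)\le N^{-1/s+o(1)}.$$

Both theorems are proved in Parts 1–3 of the Appendix. The estimators use the constants $q,K,L$.

### 5.2. Empirical estimates of multistage programs

**Theorem 3.** Let A.1 and A.2 hold, and let either

1. $\hat P^M$ be given by Theorem 1 and $d=d_M$, or
2. A.3 hold, $\hat P^M$ be given by Theorem 2, and $d=s$.

Then there is a random variable $Z$ with $\mathrm EZ\le N^{-1/d+o(1)}$ such that, simultaneously for all Lipschitz programs, $|\varphi(\hat P^M)-\varphi(P^M)|\le Z$, and every policy in $\mathcal X$ that is $t$-optimal under $\hat P^M$ has loss at most $t+2Z$.

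*Proof.* Take $Z=\sqrt{M+1}\,W_1(\hat P^M,P^M)$ and apply (3.1). □

### 5.3. Lower bounds

In the next theorem a *method* maps the record to a feasible measurable nonanticipative policy, which need not be Lipschitz.

**Theorem 4.** Let $s\ge2$, $M\ge1$, $L>0$, and let $K$ exceed a constant depending on $s$ and $q$. There is $c_*>0$ such that the following holds for all large $N$.

1. There is a Lipschitz program, depending on $N$, for which every method has expected loss at least $c_*N^{-1/d_M}$ under some model in $\mathcal P$. Moreover, every estimator of $P^M$ satisfies $\sup_{\mathcal P}\mathrm EW_1(\hat P^M,P^M)\ge c_*N^{-1/d_M}$.
2. Both assertions hold for $\mathcal P_b$ with $s$ in place of $d_M$.
3. If the infimum in (2.2) is extended to all feasible measurable policies, the assertion on the loss holds for $\mathcal P_b$ with $s+2$ in place of $d_M$.

The proof is in Part 4 of the Appendix.

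**Remark.**

1. The lower bounds hold even if $F$ is known. The growth of $d_M$ with the horizon is thus caused by the unknown $H$.
2. Assertion 3 is a version of the classical bound for classification [15]. We include it to show that the restriction to Lipschitz policies cannot be dropped from the loss bound of Theorem 3.

## APPENDIX

In Parts 1–3 let $d=d_M$ for Theorem 1 and $d=s$ for Theorem 2. Put
$$r=N^{-1/d},\qquad\eta=(Nr^s)^{-1/2}\le1,\qquad\lambda=r/\eta^2\le1 .$$
For $d=d_M$ these numbers satisfy (3.2).

By (2.1), blocks of $M+1$ states separated by $\lceil\ell^2\rceil$ steps can be coupled, outside a negligible event, with independent paths of law $P^M$. We therefore assume that $N^{1-o(1)}$ independent paths are observed. We divide them into $M+2$ equal groups: a pilot group and one group for each stage $k=0,\dots,M$.

All errors below are bounded by a power of $N$, so negligible events do not affect their expectations. An estimate that is undefined on such an event is set to zero.

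### Part 1. Coarse scales and pilot estimates

**Lemma S.1.** Let $1\le k\le M$ and let $\delta\ge1/N$ be a scale. From one group we can select a model in $\mathcal P$ whose path law $\tilde P^k$ satisfies, outside a negligible event,
$$[\![\tilde P^k-P^k]\!]_\delta\lesssim(N\delta^{sk})^{-1/2}.$$

*Proof.* We have $P^k_\gamma=F*\mu_\gamma$, where $\mu_\gamma$ is the image of $\phi_\gamma P^{k-1}$ under $\bar z^{k-1}\mapsto H(z^{k-1})$. The measure $\mu_\gamma$ is carried by the ball of radius $\sqrt sL\delta$ about $H(\gamma^{k-1})$, and $\sum_\gamma|\mu_\gamma|=1$.

With a negligible error, discard the nodes with $|\gamma|>\ell^2$ and the part of $F$ outside the ball of radius $\ell^2$. There remain $\lesssim\delta^{-sk}$ nodes. By Lemma 1, the possible $F$ have a polynomially fine net of log-cardinality $\lesssim\delta^{-s}$. For each $\mu_\gamma$ the log-cardinality is $\lesssim1$, including the choice of the centre of its ball from a grid.

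By (4.1), the path laws of $\mathcal P$ therefore have a $1/N$-net of log-cardinality $\lesssim\delta^{-sk}$, which can be chosen among these laws. Apply Lemma 2 to the empirical measure and bound the tests by Hoeffding's inequality. □

**Lemma S.2.** The pilot group yields objects with the following properties outside a negligible event.

1. For each scale $\delta\ge r$, a set $\mathcal M_\delta$ of signed measures of variation at most $2N$, with $\log|\mathcal M_\delta|\lesssim1$. If $Q$ is a cube of side $\delta$ and $\mu'$ is a probability measure on $H(Q)$, then $F*\mu'$ is at $\|\cdot\|_\delta$-distance $\lesssim r/\delta$ from $\mathcal M_\delta$.
2. The innovation law $\tilde F$ of a model in $\mathcal P$ such that, for some $|b|\le2K$,
$$\Pi_{r_0}(F\oplus b,\tilde F)\le\eta_0. \tag{S.1}$$
Here $r_0$ and $\eta_0$ are deterministic, $r_0\lesssim r$, and $\ell\eta\le\eta_0\lesssim\eta$.

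*Proof.* Apply Lemma S.1 with $k=1$ at the largest scale $\delta'\le\delta$ with $2\sqrt sL\delta'\le\delta$. Let $\tilde F_\delta$ and $\tilde\mu_\gamma$ belong to the selected model. Then
$$\sum_\gamma\|\tilde F_\delta*\tilde\mu_\gamma-F*\mu_\gamma\|_\delta\le e,\qquad e\lesssim\eta(r/\delta)^{s/2}\le\eta r/\delta .$$
Some node with $\mu_\gamma\neq0$ contributes at most $e|\mu_\gamma|$. Since $1\in\mathcal U_\delta$, the two masses at this node differ by at most $e|\mu_\gamma|$. Normalizing and translating, we obtain
$$\|\tilde F_\delta*\tilde\mu-F*\mu\|_\delta\le2e. \tag{S.2}$$
Here $\mu$ and $\tilde\mu$ are probability measures on balls of radius $\delta/2$, centred at $0$ and at a point $-b$ with $|b|\le2K$, respectively. (If $\tilde\mu_\gamma=0$, then $e\ge1$ and any such measures will do.)

To prove assertion 1 we undo the convolution with $\mu$. Put $T=\langle0\rangle-\mu$. By (4.1), $\|T*\nu\|_\delta\le\frac12\|\nu\|_\delta$ for every $\nu$. For $I=\lceil\log_2N\rceil$ and $S=\sum_{i<I}T^{*i}$ we have $S*\mu=\langle0\rangle-T^{*I}$. Hence
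$$\|\tilde F_\delta*(\tilde\mu*S*\mu')-F*\mu'\|_\delta\le4e+1/N .$$
The measure in parentheses has variation at most $2N$. It is carried by a ball of radius $C\ell\delta$ with centre in a fixed bounded set. By Lemma 1, all such measures have a $1/N$-net of log-cardinality $\lesssim1$. Convolving this net with $\tilde F_\delta$ gives $\mathcal M_\delta$.

For assertion 2 take the smallest scale $\delta\ge r$ and put $\tilde F=\tilde F_\delta$. After convolution with $\kappa_\delta$, (S.2) holds in total variation. As $\kappa$ is a Schwartz function, it has mass at most $1/N$ outside a ball of radius $N^{o(1)}$. A maximal coupling now gives (S.1). □

From now on we condition on a successful pilot.

### Part 2. One transition

Divide $\mathbb R^s$ into half-open unit lattice cubes $D$ with centres $z_D$, and put $\omega_D=\exp(-|z_D|^q/2)$. Let $r_D$ be the least power of two with $r_D\ge\Lambda r/\omega_D$, where $1\le\Lambda\lesssim1$ is chosen below. Call $D$ *active* if $r_D\le1$. We divide each active cube into *cells* of side $r_D$.

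An active cube has $|z_D|^q\le2\ell$. So there are $\lesssim1$ active cubes, and moving $z_D$ by a bounded amount changes $\omega_D$ by a factor $N^{o(1)}$. Let $F'$ satisfy A.2 and let $|h|\le K$. Markov's inequality gives
$$(F'\oplus h)(D^{19})\lesssim\omega_D\lesssim r/r_D\quad(D\text{ active}),\qquad (F'\oplus h)\Big(\bigcup_{D\text{ inactive}}D\Big)\lesssim r. \tag{S.3}$$

By (2.1) and $s\ge2$, each cell has stationary mass $\gtrsim\omega_D^2r_D^s\ge(\Lambda r)^s$, with a factor independent of $\Lambda$. Put $n=\lceil\eta^{-2}\rceil$. Choose $\Lambda$ so large that $\Lambda r\ge r_0$ and that, outside a negligible event, each group has at least $2n+1$ paths starting in each cell.

For each cell we keep the first transitions of the first $2n+1$ such paths. They form an auxiliary batch of size $n$, a main batch of size $n$, and one extra transition. Given the starting points, all their innovations are independent with law $F$.

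Fix an active $D$. Let $h_j$ be the value of $H$ at the centre of the cell $j$, and put $\Delta=\sqrt s(1+L)r_D$. Call a scale $\rho$ *sharp* if
$$\Pi_\rho(\tilde F\oplus t,\tilde F)>8\eta_0\qquad\text{whenever }4\rho\le|t|\le16\rho .$$
Let $\tau=\tau_D$ be the smallest sharp scale in $[400\Delta,1]$, and let $\tau=\infty$ if there is none. This number is known from the pilot.

**Lemma S.3.** Let $\tau<\infty$. From the two batches of all cells of $D$ one can compute vectors $\hat h_j$ such that, outside a negligible event,
$$|\hat h_j-h_j-b^*-\zeta_j|\le Cr_D\qquad\text{for all cells }j\subset D.$$
Given the auxiliary batches, $b^*$ is constant and the $\zeta_j$ are independent, identically distributed and centred, with $|\zeta_j|\le C\tau$. They are independent of the extra innovations.

*Proof.* *A distance to the template $\tilde F$.* Take a $\tau/4$-net of bounded size in the annulus $4\tau\le|t|\le16\tau$. For each of its points $t$, Proposition 2 gives a set $W_t$ such that $V_t=\mathbb R^s\setminus(W_t^\tau+t)$ satisfies
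$$\tilde F(W_t)+\tilde F(V_t)>1+8\eta_0,\qquad\operatorname{dist}(W_t+t,V_t)\ge\tau .$$
Let $\mathcal W$ be the family of all sets $W_t$ and $V_t$. For a law $\mu$ and $i=1,\dots,4$ put
$$a_i(\mu)=\min\{\rho\ge0:\ \mu(W^\rho)\ge\tilde F(W)-i\eta_0\ \text{ for all }W\in\mathcal W\}.$$
For a batch $y\in(\mathbb R^s)^n$, the symbol $a_i(y)$ refers to its empirical measure, and $y-u$ is the translated batch. Moving each point by at most $\rho$ changes $a_i(y)$ by at most $\rho$.

We claim that
$$a_4(y)\le\tau/4,\quad4\tau\le|u|\le16\tau\quad\Longrightarrow\quad a_4(y-u)>\tau/4. \tag{S.4}$$
Suppose not, and take a net point $t$ with $|t+u|\le\tau/4$. The frequency of $W_t^{\tau/4}$ in $y$ and that of $V_t^{\tau/4}$ in $y-u$ add up to more than 1. Some index is counted in both. This gives $\operatorname{dist}(W_t+t,V_t)\le3\tau/4$, a contradiction.

*A starting point.* Since $n\eta_0^2\ge\ell^2$, the frequency of a fixed set in a batch of innovations is within $\eta_0$ of its probability outside a negligible event. We use this for polynomially many sets.

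Fix a cell $j_0$. Let $Y^\circ$ be the end points and $\varepsilon^\circ$ the innovations of its auxiliary batch. Let $v_0$ minimize $a_2(Y^\circ-v)$ over an $r_D$-net, of polynomial size, of the ball $|v|\le3K$.

By (S.1), $a_1(F\oplus b)\le r_0\le\Delta$, and so $a_2(\varepsilon^\circ+b)\le\Delta$. The net point nearest to $h_{j_0}-b$ shows that the minimum is at most $2\Delta$. Thus $b'=h_{j_0}-v_0$ satisfies $a_2(\varepsilon^\circ+b')\le3\Delta$. A union bound over the net gives $a_3(F\oplus b')\le3\Delta$.

For the main batches, with end points $Y_j$ and innovations $\varepsilon_j$, it follows that $a_4(\varepsilon_j+b')\le3\Delta$. Hence
$$a_4(y_j)\le4\Delta\le\tau/100,\qquad\text{where }y_j=Y_j-h_j+b'. \tag{S.5}$$

*Continuation.* Traverse the cells along a spanning tree of adjacent cells rooted at $j_0$. Suppose that on reaching $j$ we have a point $v$ with $|v-(h_j-b')|\le6\tau$. At $j_0$ we use $v=v_0$. Define the coordinates of $\hat h_j$ by
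$$\hat h_{j,i}=\max_{|u-v|\le10\tau}\{u_i-100\,a_4(Y_j-u)\},\qquad i=1,\dots,s.$$
Move the origin to $h_j-b'$. The search region then contains the ball of radius $4\tau$ and lies in the ball of radius $16\tau$. By (S.5), the objective at the origin is at least $-\tau$. By (S.4), it is below $16\tau-25\tau$ outside the smaller ball. So all maximizers lie in the smaller ball. Any of them can serve as $v$ for an adjacent cell, because adjacent values $h_j$ differ by at most $\Delta$. We obtain
$$\hat h_j=h_j-b'+\Psi(y_j),\qquad\Psi_i(y)=\max\Big\{-\tau,\ \max_{|u|\le4\tau}\big[u_i-100\,a_4(y-u)\big]\Big\}.$$
The function $\Psi$ does not depend on $j$ or $v$. It satisfies $|\Psi|\le C\tau$ and $|\Psi(y_j)-\Psi(\varepsilon_j+b')|\le C\Delta$. Let $\zeta_j$ be $\Psi(\varepsilon_j+b')$ minus its conditional mean. □

For a finite measure $\pi$, let $\pi\mathsf T=\int(F\oplus H(x))\,\pi(dx)$ be its image under one true transition. If $\pi$ is carried by $D$, put $\|\pi\|_{(2)}=(\sum_j\pi(j)^2)^{1/2}$, the sum being over cells.

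**Proposition S.1.** Let $Q\subset D$ be a dyadic cube of side $\delta\ge r_D$. Let $\pi$ be a known nonnegative measure on $Q$, independent of the group used. Then $\pi\mathsf T$ has an estimate $\hat\nu$ with
$$\delta\,\mathrm E\|\hat\nu-\pi\mathsf T\|_\delta\lesssim r_D|\pi|+\delta\eta\,\|\pi\|_{(2)}. \tag{S.6}$$
If $\delta\le\lambda$, it has an estimate for which $\delta\eta$ in (S.6) is replaced by $\min(\tau,\delta\eta)$.

*Proof.* By homogeneity let $|\pi|=1$. Let $\hat\mu$ be the mixture, with weights $\pi(j)$, of the empirical measures of the main batches $Y_j$. Given the starting points, its mean is $F*\mu'$ for a probability measure $\mu'$ on $H(Q)$. This mean is within $Cr_D/\delta$ of $\pi\mathsf T$.

Apply Lemma 2 with $\mathcal M_\delta$. The squared weights of the observations sum to $\|\pi\|_{(2)}^2/n$. By Hoeffding's inequality, the expected largest deviation of a test is $\lesssim\eta\|\pi\|_{(2)}$. Together with Lemma S.2 this proves (S.6).

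It remains to treat the case $\tau\le\delta\eta$, $\delta\le\lambda$. Let $Y'_j$ and $\varepsilon'_j$ belong to the extra transition of the cell $j$. Let $\hat G$ be the empirical law of $Y'_j-\hat h_j$ over all $r_D^{-s}$ cells of $D$, and put
$$\hat\nu=\sum_j\pi(j)\,(\hat G\oplus\hat h_j).$$
The constant $b^*$ cancels in this expression. Let $G$ be the common law of the independent vectors $\varepsilon'_j-\zeta_j$. By Lemma S.3 and Proposition 1, $\hat\nu$ is at expected $W_1$-distance $\lesssim r_D$ from $\sum_j\pi(j)\,(G\oplus(h_j+\zeta_j))$.

Since $\zeta_j$ is centred, Taylor's formula and Proposition 3 give $\|G-F\|_\delta\le C\tau^2/\delta^2$. For $f\in\mathcal U_\delta$ they also give
$$\sum_j\pi(j)\,[f(h_j+\zeta_j)-f(h_j)]=\sum_j\pi(j)\,\zeta_j\cdot\nabla f(h_j)+O(\tau^2/\delta^2).$$
Expand $\nabla f$ in its Taylor series at a point $h^\circ\in H(Q)$. Uniformly in $f$, the last sum is at most
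$$\frac1\delta\sum_\beta\frac1{\beta!}\Big|\sum_j\pi(j)\,\zeta_j\Big(\frac{h_j-h^\circ}{\delta}\Big)^\beta\Big| .$$
The $\zeta_j$ are independent and $|h_j-h^\circ|\le C\delta$ for $j\subset Q$. So this expression has expectation at most $C\tau\|\pi\|_{(2)}/\delta$. Convolution with $F$ does not increase the seminorm. Finally, $\tau^2/\delta\le\delta\eta^2\le r\le r_D$. □

### Part 3. Spreading of the innovations

The next assertion is the other half of the alternative described in Section 3. If $\tau$ is large, the innovations are spread over many cells.

**Proposition S.2.** Let $F'$ satisfy A.2 and $\Pi_{r_0}(F'\oplus b,\tilde F)\le\eta_0$ for some $b$. Let $\mu=F'\oplus h$ with $|h|\le K$. For every active $D$ and every scale $\delta\in[r_D,\lambda]$,
$$\min(\tau_D,\delta\eta)\sum_{Q\subset D}\big\|\mu|_Q\big\|_{(2)}\lesssim r,$$
where $Q$ runs over the dyadic cubes of side $\delta$.

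*Proof.* Put $\rho_0=\min(\tau/2,\delta)$, so that $\min(\tau,\delta\eta)\le2\rho_0$. If $\rho_0<400\Delta$, the left side is at most $Cr_D\,\mu(D)\lesssim r$ by (S.3).

Otherwise no scale $\rho\in[400\Delta,\rho_0]$ is sharp. For each of them, the triangle inequality for $\Pi$ gives a vector $t_\rho$ with $4\rho\le|t_\rho|\le16\rho$ and $\Pi_{2\rho}(\mu\oplus t_\rho,\mu)\le10\eta_0$. Hence there is a Markov kernel $U\mapsto U'$ that preserves $\mu$ and satisfies
$$\mathrm P\{|U'-U-t_\rho|>2\rho\}\le10\eta_0\qquad\text{for }U\sim\mu .$$
Call a step *good* if $|U'-U-t_\rho|\le2\rho$. A good step advances by at least $2\rho$ in the direction of $t_\rho$ and has length at most $18\rho$.

*A random tree.* Let $B=2^{\lceil\sqrt\ell\rceil}$ and $\rho_i=\rho_0(64B)^{-i}$. Let $I\le C\sqrt\ell$ be the last index with $\rho_I\ge400\Delta$. Fix an integer $m\in[1,\delta/\rho_0]$.

Draw a root from $\mu$ and run from it a chain of $m$ points, the root included, with the kernel of the scale $\rho_0$. From each of these points run a chain of $B$ points with the kernel of the scale $\rho_1$. Continue in this way down to $\rho_I$. Each point of the last level, called a leaf, has the law $\mu$. The number of leaves is
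$$mB^I\ge\frac{m\rho_0}{400\Delta\,B\,64^{I+1}}\gtrsim\frac{m\rho_0}{r_D}.$$
Call a leaf good if all steps leading to it are good. A given leaf fails to be good with probability at most $10(m+BI)\eta_0\lesssim m\eta$.

A good leaf is within $18B\sum_{i'>i}\rho_{i'}<\rho_i/2$ of its ancestor at the level $i$. Take two good leaves and the first level $i$ at which their ancestors differ. These ancestors lie on one chain and are at least $2\rho_i$ apart. So the two leaves are at least $\rho_I$ apart and lie in different cells. Moreover, all good leaves are within $19\delta$ of the root.

*Heavy cells.* Let $S_p$ be the union, over $Q\subset D$, of the $p$ cells of largest $\mu$-mass in $Q$. At most $Cp$ good leaves lie in $S_p$, and none does unless the root is in $D^{19}$. Take the expected fraction of leaves in $S_p$ and use (S.3):
$$\mu(S_p)\lesssim m\eta+\frac{p\,r}{m\rho_0}.$$
Minimizing over $m$ gives the bound $\eta+\sqrt{pr\eta/\rho_0}+pr/\delta$. As $\mu(S_p)\le1$, the last term may be replaced by $\sqrt{pr/\delta}$.

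In each $Q$, the masses of the cells ranked $p+1,\dots,2p$ form a vector of Euclidean norm at most $\mu(S_p\cap Q)/\sqrt p$. Summing over the $O(\ell)$ values $p=1,2,4,\dots$ yields
$$\sum_Q\big\|\mu|_Q\big\|_{(2)}\le\mu(S_1)+\sum_p\frac{\mu(S_p)}{\sqrt p}\lesssim\eta+\sqrt{\frac{r\eta}{\rho_0}}+\sqrt{\frac r\delta}.$$
The factor $\min(\tau,\delta\eta)$ is at most $\delta\eta$ and at most $\sqrt{2\rho_0\delta\eta}$. The product is therefore $\lesssim\delta\eta^2+\eta\sqrt{r\delta}\le2r$. □

**Proof of Theorem 1.** Let $\hat{\mathcal P}$ consist of the models $(H',F')\in\mathcal P$ for which $F'$ satisfies the assumption of Proposition S.2. It contains the true model. We construct successively path laws $\hat P^k$ of models in $\hat{\mathcal P}$ with
$$\mathrm EW_1(\hat P^k,P^k)\lesssim r. \tag{S.7}$$
The minimizations are carried out to within $r$ over a countable family with $W_1$-dense path laws. The pilot takes finitely many values, so the estimators are measurable.

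For $k=0$ take a stationary law of $\hat{\mathcal P}$ nearest to the empirical law of $\xi^0$. Proposition 1 gives (S.7), since $N^{-1/s}\le r$.

Let $k\ge1$ and let $\hat P^{k-1}$ belong to $(H',F')$. Using the $k$th group, we find for every scale $\delta\ge r$ an array $\hat\nu^\delta$ with
$$\delta\,\mathrm E[\![\hat\nu^\delta-P^k]\!]_\delta\lesssim r. \tag{S.8}$$
For $\delta>\lambda$ this follows from Lemma S.1 and (3.2), because $sM\ge2$ gives
$$\delta(N\delta^{sk})^{-1/2}\le\delta(N\delta^{sM})^{-1/2}\le\lambda(N\lambda^{sM})^{-1/2}=r.$$

Let $\delta\le\lambda$. Denote by $R$ the law obtained by appending one true transition to $\hat P^{k-1}$. Using the same innovation for both laws gives $W_1(R,P^k)\le(1+L)W_1(\hat P^{k-1},P^{k-1})$. By Lemma 3 and the induction hypothesis, it suffices to prove (S.8) with $R$ in place of $P^k$.

We have $R_\gamma=\sum_Q\pi_{\gamma,Q}\mathsf T$, where $Q$ runs over the dyadic cubes of side $\delta$ and
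$$\pi_{\gamma,Q}(A)=\mathrm E_{\hat P^{k-1}}\big[\phi_\gamma(\bar\xi^{k-1})\,\mathbf 1\{\xi^{k-1}\in A\cap Q\}\big].$$
These measures are known and independent of the $k$th group. If $Q\subset D$ with $r_D>\delta$, estimate $\pi_{\gamma,Q}\mathsf T$ by zero. By (S.3), all such terms together contribute $\lesssim r$ to (S.8). Estimate the other terms by Proposition S.1. The errors $r_D|\pi_{\gamma,Q}|$ sum to $\lesssim r$, again by (S.3).

For the remaining errors, condition on the states before $\xi^{k-1}$ in the stationary sequence of $(H',F')$. The conditional law of $\xi^{k-1}$ is $F'\oplus H'(\xi^{k-2})$. The hat functions of the earlier states sum to 1, and only $2^s$ hat functions of the last state are nonzero on $Q$. By the triangle inequality,
$$\sum_\gamma\sum_{Q\subset D}\|\pi_{\gamma,Q}\|_{(2)}\le2^s\sup_{|h|\le K}\sum_{Q\subset D}\big\|(F'\oplus h)|_Q\big\|_{(2)}. \tag{S.9}$$
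Proposition S.2, summed over the $\lesssim1$ active cubes, now proves (S.8).

Let $\hat P^k$ minimize $\sum_\delta\delta[\![\hat\nu^\delta-P']\!]_\delta$ over the path laws $P'$ of $\hat{\mathcal P}$. The true law is a competitor. Hence (S.8), the triangle inequality and Lemma 3 give (S.7). The case $k=M$ is the theorem. □

**Proof of Theorem 2.** Now $r=N^{-1/s}$ and $\eta=1$. Repeat the preceding proof with $\hat{\mathcal P}=\mathcal P_b$, using the estimate (S.6) at all scales $\delta\in[r,1]$. By A.3, the law $F'\oplus h$ has density $\lesssim\omega_D$ on an active cube. Hence the right side of (S.9) is
$$\lesssim\delta^{-s}\,\omega_D\,(r_D\delta)^{s/2}\le\omega_Dr_D/\delta\lesssim r/\delta .$$
This bound replaces Proposition S.2, and the rest is unchanged. □

### Part 4. Lower bounds

We use Assouad's method [14]. Write $z=(z_1,z')\in\mathbb R\times\mathbb R^{s-1}$. In this part $\lambda$ is a small positive parameter. Let
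$$F=\tfrac12F_0+\tfrac12\,(F_1\otimes U),$$
where

- $F_0$ has density proportional to $e^{-|y|^q}$ on $\mathbb R^s$,
- $F_1$ has density proportional to $e^{-|y|^q}(2+\cos(2\pi y/\lambda))$ on $\mathbb R$,
- $U$ is a law on $[0,1]^{s-1}$.

For large $K$, assumption A.2 holds. If $U$ is the uniform law on the cube, so does A.3.

The logarithmic derivatives of both densities in the first coordinate are bounded by $C(1/\lambda+|y|^{q-1})$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence and using convexity, we get
$$\mathrm{KL}\big(F\oplus(t,0),F\big)\le Ct^2/\lambda^2\qquad\text{for }|t|\le\lambda. \tag{S.10}$$
The first coordinate $\varepsilon_1$ is symmetric, so
$$\mathrm E\sin\big(2\pi(\varepsilon_1+t)/\lambda\big)=\chi\sin(2\pi t/\lambda),\qquad\chi=\mathrm E\cos(2\pi\varepsilon_1/\lambda). \tag{S.11}$$
By the Riemann–Lebesgue lemma, $\chi\to1/8$ as $\lambda\to0$. We always take $\lambda$ so small that $\chi\ge1/10$.

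**Lemma S.4.** Let $H^\circ$ be $L/2$-Lipschitz, with $|H^\circ|\le1$ and $H^\circ_1=0$. Let $P^\circ$ be the stationary law of $\bar\xi^{M-1}$ under $(H^\circ,F)$. Let $0<\rho\le\lambda$ and $J\ge N(\rho/\lambda)^2$. Let $B_a\subset\mathbb R^s$ be $J$ sets at mutual distances at least $\rho/2$, and put
$$e_a=\big(\rho-4\operatorname{dist}(\cdot,B_a)\big)_+ .$$
Let $R_a\subset\{\bar z\in\mathbb R^{sM}:e_a(z^{M-1})>0\}$ be Borel sets, and let $w:\mathbb R^{sM}\to[0,1]$ be $C/\lambda$-Lipschitz. Suppose that, for a constant $c_0>0$,

1. $P^\circ(R_a)\le C/J$ for all $a$,
2. $P^\circ\{\bar z\in\bigcup R_a,\ z^{M-1}\in\bigcup B_a,\ w(\bar z)=1\}\ge c_0$,
3. $P^\circ\{\bar z\notin\bigcup R_a,\ w(\bar z)\sum e_a(z^{M-1})>0\}\le c_0/16$,
4. the sets $R_a$ are at mutual distances at least $\lambda/2$.

Then there is a Lipschitz program for which every method has expected loss at least a constant multiple of $\rho$ under some model in $\mathcal P$ with innovation law $F$. The same lower bound holds for the risk in $W_1$. Without condition 4, the bound on the loss holds relative to the best measurable policy.

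*Proof.* Let $\alpha>0$ be a small constant. For $\theta\in\{-1,1\}^J$ put
$$H^\theta=H^\circ+\Big(\alpha\sum_a\theta_ae_a,\ 0\Big).$$
The sets $\{e_a>0\}$ are disjoint, so these functions satisfy A.1.

The only nontrivial decision is $x^M\in[-\lambda,\lambda]$. The cost is
$$g=-c_1\,x^M\,w(\bar z^{M-1})\sin(2\pi z^M_1/\lambda),$$
which is 1-Lipschitz for a small constant $c_1$. Call $-\mathrm Eg$ the gain, and measure it in units of $c_1\chi\lambda\sin(2\pi\alpha\rho/\lambda)$. This unit is of order $\rho$. By (S.11), the gain equals
$$\mathrm E\Big[\frac{x^M}{\lambda}\,w(\bar\xi^{M-1})\sum_a\theta_a\sigma_a(\xi^{M-1})\Big],\qquad\sigma_a=\frac{\sin(2\pi\alpha e_a/\lambda)}{\sin(2\pi\alpha\rho/\lambda)}\in[0,1].$$
By (S.10) and Pinsker's inequality, the transition laws of $H^\theta$ and $H^\circ$ differ by at most $C\alpha$ in total variation. By (2.1), the same holds for the stationary laws of $\bar\xi^{M-1}$. We may therefore compute gains under $P^\circ$, with an error $C\alpha$.

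Consider the rule equal to $\theta_a\lambda/4$ on $R_a$. Under condition 4 it extends to a 1-Lipschitz rule with values in $[-\lambda,\lambda]$. Otherwise extend it by zero. Its gain is at least $c_0/4-c_0/16-C\alpha$.

Now take any method. Let $V_a(\theta)$ be the total variation distance between the laws of the record under $\theta$ and under $\theta$ with the sign $\theta_a$ reversed. Each transition involves at most one $a$. By the chain rule and (S.10), the corresponding divergences sum over $a$ to at most $CN(\alpha\rho/\lambda)^2\le C\alpha^2J$. The inequalities of Pinsker and Cauchy–Schwarz give $J^{-1}\sum_aV_a(\theta)\le C\alpha$.

Average the gain of the method over $\theta$. On $R_a$, pair the two values of $\theta_a$, and outside $\bigcup R_a$ use condition 3. The average is at most
$$2^{-J}\sum_\theta\sum_aP^\circ(R_a)V_a(\theta)+c_0/16+C\alpha\le c_0/16+C\alpha .$$
For small $\alpha$, the average loss is thus at least $c_0/16$ units.

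An estimator of $P^M$ defines a method: choose the best of the $2^J$ Lipschitz rules above under the estimated law. By (3.1), its gain falls short of that of the correct rule by at most $2\sqrt{M+1}\,W_1(\hat P^M,P^M)$. This gives the bound in $W_1$. □

**Proof of Theorem 4.** *Assertion 1.* We construct a dynamics that writes the coarse history of the sequence into the fine digits of its present state.

Let $b$ be a large integer, $\lambda=b^{-(s-1)}$ and $\Gamma=\{0,\lambda,\dots,1-\lambda\}$. Let $U$ be uniform on $\Gamma^{s-1}$. Choose a $C/\lambda$-Lipschitz map $\psi:\mathbb R\to[0,1]^{s-1}$ that is constant on each interval $[\gamma-\lambda/4,\gamma+\lambda/4]$, $\gamma\in\Gamma$, and maps $\Gamma$ bijectively onto $\{0,1/b,\dots,1-1/b\}^{s-1}$. Let $\mathrm{pr}$ be the projection onto $[0,2]^{s-1}$. For a small constant $c\le1/24$ put
$$\vartheta=c^2\lambda/b,\qquad H^\circ(z)=\big(0,\ c\lambda\psi(z_1)+\vartheta\,\mathrm{pr}(z')\big),\qquad\rho=\vartheta^{M-1}\lambda .$$
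The function $H^\circ$ is $Cc$-Lipschitz, and its last $s-1$ coordinates lie in $[0,3c\lambda]$.

The labels are $a=(a^0,\dots,a^{M-1})\in(\Gamma^s)^M$, so $J=\lambda^{-sM}$. Put
$$y_a=\sum_{i=0}^{M-1}\vartheta^i(a^{M-1-i})'+c\lambda\sum_{i=0}^{M-2}\vartheta^i\psi(a_1^{M-2-i}),$$
$$B_a=\{z:\ |z_1-a_1^{M-1}|\le\lambda/4,\ \|z'-y_a\|_\infty\le\rho/8\}.$$
Take the terms of the two sums alternately. They lie on grids with the spacings $\lambda,\ c\lambda/b,\ \vartheta\lambda,\dots,\rho$, and the range of each is at most $c$ times the preceding spacing. Hence $\|y_a-y_{a^*}\|_\infty\ge(1-2c)\rho$ unless $a$ and $a^*$ differ only in $a_1^{M-1}$. In either case $\operatorname{dist}(B_a,B_{a^*})\ge\rho/2$.

Let $O_a$ be the set of histories with
$$|z^k_1-a^k_1|\le\lambda/4,\qquad\|(z^k-a^k)'\|_\infty\le6c\lambda\qquad(k=0,\dots,M-1),$$
and put $R_a=O_a\cap\{z^{M-1}\in B_a\}$. Choose $w$ vanishing outside $\bigcup O_a$ and equal to 1 where these inequalities hold with halved right sides.

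Condition 4 is clear. Given the past, each state falls into its window with probability at most $C\lambda^s$, which gives condition 1.

Suppose that $\varepsilon^0,\dots,\varepsilon^{M-1}$ all come from the component $F_1\otimes U$ and that $\bar\xi^{M-1}\in O_a$. Then $(\varepsilon^k)'=(a^k)'$ for all $k$, and the recursion gives
$$(\xi^{M-1})'=y_a+\vartheta^{M-1}H^\circ(\xi^{-1})'.$$
The last term has maximum norm at most $3c\rho\le\rho/8$, so $\bar\xi^{M-1}\in R_a$.

With probability at least a constant $c_0$ independent of $c$, all these innovations come from $F_1\otimes U$ and have first coordinates within $\lambda/8$ of $\Gamma$. On this event $w=1$, which proves condition 2. The event in condition 3 requires an innovation from $F_0$ that brings $(\xi^k)'$ within $6c\lambda$ of $\Gamma^{s-1}$ in the maximum norm. Its probability is at most $Cc^{s-1}$, which is below $c_0/16$ for small $c$.

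Finally, $\rho=c^{2M-2}b^{-(sM-1)}$, and therefore
$$(\rho/\lambda)^2/J\le b^{-s(sM+M-2)}.$$
The choice $b=\lceil N^{1/(s(sM+M-2))}\rceil$ ensures $J\ge N(\rho/\lambda)^2$ and makes $\rho$ of order $N^{-1/d_M}$. Lemma S.4 gives assertion 1.

*Assertions 2 and 3.* Let $H^\circ=0$ and let $U$ be uniform on $[0,1]^{s-1}$, so that all models in Lemma S.4 belong to $\mathcal P_b$. For an integer $1/\rho$, let $B_a$ be the cubes of side $\rho/2$ centred at the $J=\rho^{-s}$ points of $\rho\mathbb Z^s\cap[0,1)^s$.

For assertion 2 take $\rho=\lambda=1/\lceil N^{1/s}\rceil$ and $R_a=\{z^{M-1}\in B_a\}$. Let $w$ depend only on $z^{M-1}$, vanish outside $\bigcup B_a$, and equal 1 on the concentric cubes of side $\rho/4$.

For assertion 3 take a small fixed $\lambda$, $\rho=1/\lceil(N/\lambda^2)^{1/(s+2)}\rceil$, $R_a=\{e_a(z^{M-1})>0\}$ and $w\equiv1$.

In both cases $J\ge N(\rho/\lambda)^2$. The density of $F$ is bounded above and away from zero on $[-1,2]^s$, which gives conditions 1 and 2. The event in condition 3 is empty. In the first case condition 4 holds as well. Lemma S.4 completes the proof. □
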